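# Thin Forests and Doubly Logarithmic Approximations for Multidimensional Metric Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider network design on a complete graph with $n$ nodes whose edges carry $d$ cost functions, each of them a metric. The goal is to minimize the $p$-norm of the $d$ costs of the network. For Steiner forest, perfect matching, $T$-join, and every other problem described by a 0–1 proper function, we give a randomized polynomial-time $O(\log q)$-approximation, where $q=\max\{2,\min\{p,\ln d\}\}$. In particular, the ratio is $O(\log\log d)$ for every $p$. For perfect matching and Steiner forest, with $p$ constant or infinite, this is optimal up to a factor $O(\log\log q)$ under standard complexity assumptions. Survivable network design with parallel edges allowed costs a further factor $O(\log\log(nd))$. The algorithms rest on a structural theorem: every weighted graph has a forest on its nodes, possibly using new edges, that joins all pairs of connectivity at least 1 and crosses each cut at most a constant times its weight.

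**Keywords and phrases** multidimensional graph problems, Steiner forests, perfect matchings, survivable networks, thin trees

## 1 Introduction

We study the design of a single network for many parties who measure its cost differently. Bilò, Caragiannis, Fanelli, Flammini and Monaco [7], motivated by participatory budgeting, let each of $d$ citizens report a cost for every edge, and ask for a solution whose $d$ costs have small $p$-norm. For spanning trees their greedy algorithm has ratio $O(\min\{p,\log d\})$. They also observe that the usual shortcutting argument for Steiner trees is unavailable, because the costs need not be metrics.

Often they are metrics, as with travel times in different scenarios. We show that this assumption reduces the loss exponentially, and does so for the whole class of constrained forest problems of Goemans and Williamson [16]. The difficulty specific to this class is that a solution must decide which demands share a component. The best decision depends on the metric, and one decision has to serve all $d$ of them.

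In the following results the graph is complete, all costs are metrics, and $q=\max\{2,\min\{p,\ln d\}\}$.

- **Constrained forests.** Steiner forest, perfect matching, $T$-join, and all problems given by a 0–1 proper function have a randomized polynomial-time $O(\log q)$-approximation (Theorem 15).
- **Survivable networks.** If parallel edges may be bought, arbitrary pairwise edge-connectivity requirements can be met within ratio $O(\log q\cdot\log\log(nd))$ (Theorem 17).
- **Thin forests.** Every weighted graph has an $O(1)$-thin forest, possibly with edges outside the graph, that joins all pairs of connectivity at least 1 (Theorem 14). Every point of the perfect matching polytope of a complete graph has an $O(1)$-thin perfect matching (Corollary 16).
- **Hardness.** Perfect matching and Steiner forest are NP-hard to approximate within $\Omega(\log p/\log\log p)$ for large constant $p$. For $p=\infty$ they are hard within $\Omega(\log\log d/\log\log\log d)$, unless NP has slightly superpolynomial algorithms (Theorem 18).

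The key step, Theorem 8, clusters the nodes without looking at the metrics and loses only a constant factor in every metric at once. Each cluster is then spanned by a random tree that is both thin and concentrated. Our algorithms are far less simple than those of [7].

**Related work.** For arbitrary costs and $p=\infty$, swap rounding gives ratio $O(\log d/\log\log d)$ for spanning trees [10]. Laddha, Singh and Vempala [20] obtain ratio $d$ for survivable network design, which includes Steiner forest. Taziki and Vakilian [29] obtain $O(\log k\log d)$ for $k$-edge-connected spanning subgraphs. The guarantee claimed in [7] for paths was refuted in [24], and [8] proves $\tilde\Omega(\log^2 n)$-hardness for non-metric paths.

The strong thin tree conjecture was recently proved, constructively, in [26, 27], building on [3, 18, 25]. That theorem needs every cut to be large, and its rounding version controls one additional cost function. Anari, Charikar and Ramakrishnan [2] asked for thin matchings in the bipartite setting, and Haqi and Oveis Gharan [17] gave polylogarithmic bounds. We obtain a constant for the non-bipartite version only.

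We borrow several ideas. Contracting a well-connected set and splitting it off is used to pack Steiner forests in [9, 21], and chains of narrow cuts come from [1]. Shortcuts that reduce effective resistance, and their analysis through separated points, are due to [3]. Lemma 10 is a variant of the extraction theorems of [26, 27]. We give it a short proof that uses continuous capacities, as [27] does, but avoids the hierarchy theorem of [3]. Halving with two vector representations is from [26]. The barrier in Lemma 11 follows [5, 11], and postponing dangerous variables goes back to [6].

**Roadmap.** Section 2 lists the tools we cite. Section 3 defines the problems and a property that implies the approximation bound. Section 4 builds the clusters, and Sections 5 and 6 round a single cluster. Sections 7 and 8 treat forests and survivable networks. Section 9 proves the lower bound.

## 2 Mathematical Background

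A *weighting* $x$ gives a nonnegative weight to each pair of nodes of $V$, where $|V|=n$. A multigraph is identified with its edge multiplicities. For a function $c$ on pairs, $c(x)=\sum_e c(e)x_e$. We write $x(\delta(S))$ for the weight of the cut around $S$, and $\lambda_x(u,v)$ for the minimum weight of a cut separating $u$ and $v$. A weighting is *$\kappa$-connected* if all its nontrivial cuts weigh at least $\kappa$. All inputs are rational.

*Metrics* may have zero distances, so the indicator of a cut is a metric. Decomposing a maximum flow into paths gives, for every metric $c$,
$$\lambda_x(u,v)\,c(u,v)\le c(x).\tag{1}$$

Let $\chi_{uv}=\mathbf 1_u-\mathbf 1_v$ and $L_x=\sum_e x_e\chi_e\chi_e^T$. Laplacians are inverted on $\mathbf 1^\perp$. The effective resistance $\mathrm{Res}_x(e)=\chi_e^TL_x^{-1}\chi_e$ is convex in $x$. For connected $x$, the numbers $x_e\mathrm{Res}_x(e)$ are the edge probabilities of a random spanning tree. The objects in Propositions 1–4 can be found in polynomial time.

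**Proposition 1** (Nash-Williams, Tutte; see [28]). A multigraph contains $k$ edge-disjoint spanning trees if and only if every partition $\mathcal P$ of its nodes is crossed by at least $k(|\mathcal P|-1)$ edges. This holds if it is $2k$-connected.

**Proposition 2** ([23, 14]). In a multigraph with even degrees and multiplicities given in binary, the edges at a node $s$ can be paired so that replacing each pair $as,sb$ by $ab$ preserves $\lambda(u,v)$ for all $u,v\ne s$. This is called *splitting off* $s$.

**Proposition 3** ([4]). If $B$ is a union of $k$ disjoint spanning trees and $\gamma>0$, there are positive weights $g$ on $B$ with $g_e\mathrm{Res}_g(e)\le(1+\gamma)/k$ for all $e\in B$. The running time is also polynomial in $1/\gamma$.

**Proposition 4** ([13], making [25] constructive). Rational symmetric matrices $A_i$ of rank at most one have signs $\sigma_i$ with $\|\sum\sigma_iA_i\|\le13\|\sum A_i^2\|^{1/2}$.

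**Proposition 5** (Bourgain; see [22]). Let $c$ be a metric on $V$ and $N\subseteq V$. There is a 1-Lipschitz map $\psi:V\to\ell_1$ with $c(u,v)\le O(\log(|N|+2))\,\|\psi(u)-\psi(v)\|_1$ for all $u,v\in N$.

## 3 Problem Statement and the TAC Property

A function $f:2^V\to\{0,1\}$ is *proper* if $f(V)=0$, $f(S)=f(V\setminus S)$, and $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A,B$.

An instance of *minimum multidimensional constrained forest* (MMCF) consists of metrics $c_1,\dots,c_d$ on $V$, a value $p\in[1,\infty]$, and an oracle for a proper $f$. A set $F$ of pairs is feasible if it crosses every $S$ with $f(S)=1$. The objective is to minimize $\|\ell(F)\|_p$, where $\ell(F)=(c_1(F),\dots,c_d(F))$.

Steiner forest arises when $f(S)=1$ exactly for the sets that separate a demand pair. For $T$-joins, $f(S)$ is the parity of $|S\cap T|$, and every feasible $F$ contains a $T$-join. Perfect matching is the case $T=V$. Here every component of $F$ is even, and shortcutting Euler tours gives one matching $M$ with $c(M)\le2c(F)$ for all metrics $c$.

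**Definition 6.** A random forest $F$ is *$\alpha$-thin and concentrated* ($\alpha$-TAC) for a weighting $y$ if

- **(T)** $F(\delta(S))\le\alpha\,y(\delta(S))$ for every outcome and every $S\subseteq V$;
- **(C)** $\mathbb E\,e^{a(F)/\alpha}\le e^{a(y)}$ for every function $a$ from pairs to $[0,1]$.

Thinness controls the long edges of a metric, and concentration controls the short ones.

**Lemma 7.** Suppose that $y$ is 1-connected on each component of its support, and that $F$ is $\alpha$-TAC for $y$. Then $(\mathbb E\,c(F)^q)^{1/q}=O(\alpha\log q)\,c(y)$ for every metric $c$ and every $q\ge2$.

**Proof.** By (T), each edge of $F$ lies inside a component. If $c(y)=0$, then $c(F)=0$ by (1), so assume $c(y)=1$.

In each component of diameter above $1/q$, choose a maximal set of nodes at mutual distances above $1/q$. Let $N$ be the union of these sets. Within a component, the balls of radius less than $1/(2q)$ around the chosen nodes are disjoint and define nontrivial cuts. Integrating the weights of these cuts over the radius gives $|N|/(2q)\le c(y)$. Hence Proposition 5 provides $\psi$ with distortion $D=O(\log q)$ on $N$, where $D\ge1$.

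Call an edge $uv\in F$ *long* if $c(u,v)>8D/q$. Its ends are within $1/q$ of $N$, so
$$c(u,v)\le D\|\psi(u)-\psi(v)\|_1+4D/q\le D\|\psi(u)-\psi(v)\|_1+c(u,v)/2 .$$
An $\ell_1$ metric is a nonnegative combination of cuts. By (T), the long edges therefore cost at most $2D\alpha$.

The other edges cost at most $(8D/q)\,a(F)$, where $a(e)=\min\{1,q\,c(e)/(8D)\}$. Since $a(y)\le q$, (C) gives $\Pr[a(F)/\alpha>q+s]\le e^{-s}$. Thus $(\mathbb E\,a(F)^q)^{1/q}\le2\alpha q$, and these edges contribute at most $16D\alpha$. ◀

## 4 One Clustering for All Metrics

It is tempting to use the classes of the relation $\lambda_x\ge1$ as clusters. This fails. Take a ladder with $m$ rungs and let $\varepsilon=1/m$. Give weight $(1-\varepsilon)/2$ to the rail edges, $(1+\varepsilon)/2$ to the two end rungs, and $\varepsilon$ to the other rungs. The classes are the rungs. All $m$ of them cross the cut between the rails, which weighs less than 2.

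Algorithm 1 repeatedly removes a set $S$ with a small boundary. The remaining nodes may still need to send flow through $S$, so the clusters inside $S$ are paid for only with capacity that this flow does not need. For convenience, the connectivity threshold is scaled to 4.

> **Algorithm 1** $(V,x)$
> 1. $U\leftarrow V$, $y\leftarrow0$.
> 2. While $U\neq\emptyset$:
>    - (a) Choose an inclusion-minimal nonempty $S\subseteq U$ with $x(\delta(S))\le2$.
>    - (b) Divide $S$ into *clusters*: two nodes are together if their connectivity in the induced weighting $x[S]$ exceeds $4/3$.
>    - (c) Set $y_e\leftarrow x_e$ for each pair $e$ inside one of these clusters.
>    - (d) Contract $S$ in $x$, split off the resulting node, and set $U\leftarrow U\setminus S$.
> 3. Return the clusters and $y$.

**Theorem 8.** For every weighting $x$, Algorithm 1 runs in polynomial time and has the following guarantees.

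1. $y$ is $\frac13$-connected on each cluster, and is zero between clusters.
2. If $\lambda_x(u,v)\ge4$, then $u$ and $v$ share a cluster and $\lambda_y(u,v)\ge\lambda_x(u,v)/2$.
3. $c(y)\le4c(x)$ for every metric $c$.

**Proof.** Steps (a) and (b) reduce to minimum cut computations. For step (d), express the initial weights as even multiples of a common unit. Contraction and splitting off keep all degrees even, so Proposition 2 always applies. Neither operation lowers the connectivity between two remaining nodes.

Fix an iteration, and let $x$ denote the current weighting. For $A\subseteq S$, let $\iota(A)$ be the weight between $A$ and $S\setminus A$, and $\mu(A)$ the weight between $A$ and $U\setminus S$. Then $\mu(S)\le2$, and by minimality
$$\iota(A)+\mu(A)>2\qquad(\emptyset\ne A\subsetneq S).\tag{2}$$
Adding (2) for $A$ and $S\setminus A$ gives $\iota(A)>1$. Call such a set $A$ *narrow* if $\iota(A)\le4/3$. Complements in $S$ of narrow sets are narrow. A narrow set has $\mu(A)>2/3$, so no three narrow sets are pairwise disjoint.

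*The narrow cuts form a chain.* Suppose two narrow sets $A,B$ divide $S$ into four nonempty regions. Summing (2) over the regions gives
$$8<2\iota(A)+2\iota(B)+\mu(S)\le22/3,$$
which is false. So narrow cuts do not cross. If $A_1$ is a minimal narrow set, every narrow cut therefore has a side containing $A_1$. Two such sides $B,B'$ that are not nested would satisfy $B\cup B'=S$. Then $A_1$, $S\setminus B$ and $S\setminus B'$ would be pairwise disjoint, which is impossible.

These sides thus form a chain $A_1\subset\dots\subset A_m$. The clusters are $A_1$, $A_2\setminus A_1$, …, $S\setminus A_m$. If there is no narrow set, $S$ is the only cluster.

*Claims 1 and 2.* A middle cluster $Q$ has $\iota(Q)\le8/3$ and $\mu(Q)<2-4/3$. Any other cluster has $\iota(Q)\le4/3$ and $\mu(Q)\le2$. In both cases $x(\delta(Q))\le10/3$. For $\emptyset\ne B\subsetneq Q$, the weight between $B$ and $Q\setminus B$ is
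$$\tfrac12\big(x(\delta(B))+x(\delta(Q\setminus B))-x(\delta(Q))\big)\ge\tfrac13 .$$
This proves Claim 1. A pair of connectivity at least 4 with one end in $Q$ has both ends there. Flow paths between them that leave $Q$ cross its boundary twice, so they carry at most $5/3$ in total. This proves Claim 2.

*Claim 3.* Let $y'$ be the weight assigned in step (c), and put $x'=x[S]-y'/4$. Narrow cuts contain no edge of $y'$, and the other nontrivial cuts keep weight above $\frac34\cdot\frac43$. So $x'$ is 1-connected on $S$. By (1), the diameter of $S$ in any metric $c$ is at most $c(x')$.

Step (d) replaces boundary edges $au$ and $u'b$, with $u,u'\in S$, by an edge $ab$. The new edges have total weight at most $\mu(S)/2\le1$. By the triangle inequality, they cost at most $c(x')$ more than the boundary edges did. The same step deletes $x[S]$. Hence $c(x)$ decreases by at least $c(y')/4$. Summing over the iterations finishes the proof. ◀

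## 5 Shortcuts

To round a cluster we first make the effective resistance of most of its edges small. The analysis needs a geometric lemma.

**Lemma 9.** Let $c$ be a metric and $T$ a spanning tree on $V$. Let $\mathcal P_0,\dots,\mathcal P_L$ be partitions into sets connected in $T$, each refining the next. Let $0<r_i\le R_i$ and $r_{i+1}\ge28R_i$.

For $i<L$, let $N_i$ be a set of nodes at mutual distances above $r_i$. Suppose each node of $N_i$ has a *partner* within distance $R_i$ that lies in another part of $\mathcal P_i$ but in the same part of $\mathcal P_{i+1}$. Then
$$\sum_i r_i|N_i|=O\Big(c(T)+\sum_iR_i\big(|\mathcal P_i|-|\mathcal P_{i+1}|\big)\Big).$$

**Proof.** Embed $(V,c)$ isometrically in $X=\ell_\infty^V$. A *skeleton* is a finite tree whose edges are real intervals, with a 1-Lipschitz map into $X$. We write $|K|$ for its length. Distances are measured along the skeleton unless we say "in $X$".

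For each part of $\mathcal P_i$ we build a skeleton that has, for every node $v$ of the part, a point $\hat v$ within $r_i/4$ of $v$ in $X$. For $i=0$ we use the subtrees of $T$.

Suppose $P\in\mathcal P_{i+1}$ unites $j+1$ parts of $\mathcal P_i$. If $j=0$, keep the skeleton. Otherwise write $r=r_i$ and $R=R_i$. For each of the $j$ edges $uv\in T$ between these parts, join $\hat u$ and $\hat v$ by an edge of length $c(u,v)+r/2$, and *mark* its midpoint. Call the resulting tree $K$.

The points $\hat v$ for $v\in N_i\cap P$ are *ports*. They are more than $r/2$ apart. Each port $a$ has a partner point $a'$ within $2R$ in $X$, and the path from $a$ to $a'$ contains a mark. We shorten $K$ in two stages.

*Pruning.* Root $K$ at a mark. Let $K^\circ$ consist of the root and the points that have a descendant at distance at least $R$. Put $g=|K|-|K^\circ|$. Then $K^\circ$ has at most $g/R$ non-root leaves. Every point $a\in K$ is within $R$ of its nearest point $a^\circ\in K^\circ$, its *projection*.

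Call the leaves of $K^\circ$, its branch points, and the projections of marks *special*. They cut $K^\circ$ into at most $2g/R+j$ intervals. For a port $a$, the points $a^\circ$ and $a'^\circ$ are within $4R$ in $X$, and the path between them contains a special point.

*Exchanges.* Choose a maximal set $A$ of ports whose projections are more than $5R$ from all special points and more than $10R$ from one another. The intervals $I_a$ of radius $5R$ around $a^\circ$, for $a\in A$, are disjoint, and $a'^\circ\notin I_a$.

Draw an arc from $a$ to $b$ if $a'^\circ\in I_b$. This digraph has no loops and out-degree at most one, so it has an independent set $A'$ with $|A'|\ge|A|/3$. For each $a\in A'$ in turn, join $a^\circ$ to $a'^\circ$ by an edge of length $4R$, and delete the open half of $I_a$ that lies on the new cycle. By independence, earlier exchanges have neither deleted $a'^\circ$ nor attached anything to $I_a$.

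We obtain a tree $K'$ with $|K|-|K'|=g+R|A'|$. Every node of $P$ is within $r/4+6R\le r_{i+1}/4$ of $K'$ in $X$. We take $K'$ as the skeleton of $P$.

*Counting.* The balls of radius $r/4$ around the ports in $K$ are disjoint. Each has length at least $r/4$, because $K$ has diameter at least $r/2$. By maximality of $A$, their intersections with $K^\circ$ lie within $11R$ of the special points and the projections of $A$. These points cut $K^\circ$ into at most $2g/R+j+|A|$ intervals. Therefore
$$\tfrac r4|N_i\cap P|\le g+22R\,(2g/R+j+|A|)\le66\,(|K|-|K'|)+22Rj .$$
Sum over $P$ and $i$. The decreases $|K|-|K'|$ add up to at most the initial length plus the length of all joining edges. That total is at most $c(T)+\sum_i\frac{r_i}2(|\mathcal P_i|-|\mathcal P_{i+1}|)$. ◀

**Lemma 10.** Let $H$ be a union of $k$ disjoint spanning trees, with $k$ above an absolute constant. In polynomial time we can find a union $B\subseteq H$ of at least $k-2k^{5/6}$ disjoint spanning trees, and a weighting $z$, such that

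- $c(z)\le c(H)$ for every metric $c$;
- $\mathrm{Res}_z(e)\le k^{-1/7}$ for every $e\in B$.

**Proof.** Let $\Lambda=\lceil k^{5/6}\rceil$ and $\Gamma=k^{1/3}$. For a connected spanning subgraph $A\subseteq H$, introduce a variable $\mu_T\ge0$ for each spanning tree $T$ of $A$. Write $\kappa=\sum_T\mu_T$ and $y_e=\sum_{T\ni e}\mu_T$. Let $\mathrm{val}(A)$ be the maximum of $\kappa-\Lambda\beta$ over $\mu$, $\beta$, and $z\ge0$, subject to
$$y_e\le1,\quad y_e+\mathrm{Res}_z(e)\le2\quad(e\in A),\qquad c(z)\le\beta\,c(H)\quad\text{for all metrics }c.$$

The ellipsoid method approximates this value to any inverse polynomial accuracy. Indeed, the variables $\mu_T$ can be replaced by the partition inequalities on $(y,\kappa)$, which have a separation algorithm [28]. The metric constraints are separated by a linear program. With a large polynomial upper bound on $\beta$, the feasible region is bounded and contains a ball of inverse polynomial radius.

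*Choosing $A$.* Taking $y_e=1$ for all $e$, $z=H$ and $\beta=1$ shows $\mathrm{val}(H)\ge k-\Lambda$. Start with $A=H$, and estimate values within $1/(4|H|)$. Delete edges one at a time, as long as some deletion keeps $A$ connected and lowers the estimate by at most $1/|H|$. At the end $\mathrm{val}(A)\ge k-\Lambda-2$, and every further deletion that keeps $A$ connected strictly lowers the true value.

Fix an exact optimum for this $A$. It has $y_e>0$ for all $e\in A$, since otherwise it would be feasible for $A-e$. Also $k-\Lambda-2\le\kappa\le k$. By Proposition 1, $A$ contains the required $B$.

We will prove $\beta=O(k^{-1/6}\log k)$. This suffices: minimize $\beta$ within a factor 2, subject to the metric constraints and to $\mathrm{Res}_z\le2$ on $A$, and output $z/\beta$.

*Optimality conditions.* The resistance constraints can be satisfied strictly, and the other constraints are polyhedral. Hence there are multipliers $s_e,w_e\ge0$ for the two constraints of each edge $e$, and a metric $c$ that aggregates the multipliers of the metric constraints. Put $W=s+w$.

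Stationarity in $\mu$ says that every spanning tree of $A$ has $W(T)\ge1$, with equality if $\mu_T>0$. Consequently *every edge of $A$ lies in a minimum spanning tree for $W$*, and $\sum_eW_ey_e=\kappa$.

Stationarity in $\beta$ gives $c(H)=\Lambda$. By averaging, some tree $T$ with $\mu_T>0$ has $c(T)\le\Lambda/\kappa\le1$. Fix this tree.

Define $\varphi:V\to\mathbb R^A$ by $\varphi(v)_e=\sqrt{w_e}\,(L_z^{-1}\chi_e)_v$. Stationarity in $z$ gives
$$\|\varphi(u)-\varphi(v)\|^2\le c(u,v)\quad\text{for all }u,v,\tag{3}$$
with equality when $z_{uv}>0$. Together with complementary slackness, this yields
$$\Lambda\beta=c(z)=\sum_ew_e\mathrm{Res}_z(e)\le2\sum_ew_e.\tag{4}$$
If $e=uv$ has $w_e>0$, then $\mathrm{Res}_z(e)=2-y_e\ge1$. Hence
$$\varphi(u)_e-\varphi(v)_e\ge\sqrt{w_e}.\tag{5}$$

*Bounding $\sum w_e$.* Edges with $c(e)>\Gamma w_e$ contribute at most $\Lambda/\Gamma$. Edges with $W_e>\Gamma w_e$ have $s_e>0$, hence $y_e=1$, so they contribute at most $k/\Gamma$. Group the other edges with $w_e>0$ into classes $A_\Delta$ according to $\Delta\le w_e<2\Delta$, where $\Delta$ is a power of two.

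Let $N_\Delta$ be a maximal set of endpoints of edges in $A_\Delta$ at mutual $c$-distances above $\Delta/16$. Map each endpoint $v$ to some $\bar v\in N_\Delta$ within distance $\Delta/16$. Form the square matrix $M$ whose row $uv\in A_\Delta$ is $\varphi(\bar u)-\varphi(\bar v)$, restricted to the coordinates in $A_\Delta$.

The rank of $M$ is at most $|N_\Delta|$. By (3) and (5), its diagonal entries are at least $\sqrt\Delta/2$, and its rows have norm at most $2\sqrt{\Gamma\Delta}$. The inequality $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\|M\|_F^2$ now gives
$$|A_\Delta|\le16\,\Gamma|N_\Delta|.\tag{6}$$

Let $\mathcal P(\Delta)$ consist of the components of $\{e\in T:W_e<\Delta\}$. An edge $e\in A_\Delta$ has $\Delta\le W_e<2\Gamma\Delta$. Its ends are in different parts of $\mathcal P(\Delta)$, because $e$ lies in a minimum spanning tree. They are in the same part of $\mathcal P(2\Gamma\Delta)$, because $T$ is minimum.

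Split the powers of two into $O(\log\Gamma)$ geometric progressions of ratio at least $896\Gamma$. Apply Lemma 9 to each progression, with $r=\Delta/16$ and $R=2\Gamma\Delta$. Each application gives the bound $O(c(T)+\Gamma W(T))=O(\Gamma)$. Thus $\sum_\Delta\Delta|N_\Delta|=O(\Gamma\log\Gamma)$.

By (6), $\sum_ew_e=O(k/\Gamma+\Gamma^2\log\Gamma)=O(k^{2/3}\log k)$. Substituting in (4) proves the bound on $\beta$. ◀

## 6 Rounding a Cluster

We will repeatedly discard half of the edges. Proposition 4 preserves cuts but gives no concentration. We therefore sign most edges at random and use it only for the rest.

Algorithm 2 takes vectors $v_1,\dots,v_m$ and a parameter $\gamma$. At any time it uses the quantities
$$N_\pm=uI+\sum_{e\text{ signed}}(\gamma\pm\sigma_e)v_ev_e^T,\qquad\tau_f=v_f^T(N_+^{-1}+N_-^{-1})v_f .$$

> **Algorithm 2** $(v_1,\dots,v_m,\gamma)$
> 1. $U\leftarrow[m]$, $Z\leftarrow\emptyset$, $u\leftarrow\gamma$, $t\leftarrow0$, $h\leftarrow\gamma/m$.
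> 2. Move every $f\in U$ with $\tau_f+t>\gamma/2$ to $Z$. If $U=\emptyset$, go to step 5.
> 3. Increase $u$ by $h$. If $\tau_f$ dropped by at least $h$ for every $f\in U$, increase $t$ by $h$ and go to step 2.
> 4. Remove from $U$ an element $e$ for which $\tau_e$ dropped by less than $h$. Give it a uniformly random sign $\sigma_e$ and go to step 2.
> 5. Sign $Z$ by Proposition 4. Return $J=\{e:\sigma_e=+1\}$.

**Lemma 11.** Suppose $\gamma\le1/700$, $\sum v_ev_e^T\preceq I$, and $\|v_e\|^2\le\gamma^3$ for all $e$. Algorithm 2 runs in polynomial time, and always
$$\Big\|\sum_{e\in J}v_ev_e^T-\tfrac12\sum_ev_ev_e^T\Big\|\le2\gamma .$$
Moreover, $\mathbb E\,e^{a(J)}\le e^{(1/2+3\gamma)\,a([m])}$ for every $a\in[0,\gamma^2/3]^m$.

**Proof.** Step 4 subtracts at most $v_ev_e^T$ from $N_\pm$, at a time when $\tau_e\le\gamma/2$. So both matrices remain positive definite. Step 3 never increases $\tau_f+t$ for $f\in U$, so $t\le\gamma/2$ throughout. There are therefore at most $3m/2$ iterations, and $u\le5\gamma/2$.

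Positive definiteness bounds the norm of $\sum\sigma_ev_ev_e^T$, taken over the randomly signed elements, by $7\gamma/2$. Step 5 adds at most $13\gamma^{3/2}\le\gamma/2$. This proves the first claim.

For the second, let $J'$ be the set of elements signed $+1$ so far, and define
$$\Psi=a(J')+a(Z)+\sum_{f\in U}a_f\Big(\tfrac12+\gamma+\frac{\tau_f+t}\gamma\Big).$$
Initially $\Psi\le(\frac12+3\gamma)a([m])$. On reaching step 5, $\Psi\ge a(J)$. Steps 2 and 3 do not increase $\Psi$. It remains to show that step 4 does not increase $e^\Psi$ in expectation.

Write $G_\pm=N_\pm^{-1}$ just before $e$ is signed. Step 3 lowered each inverse by at least $hG_\pm^2$. The choice of $e$ thus gives $\|G_+v_e\|^2+\|G_-v_e\|^2<1$. Put
$$X_\pm=\gamma^{-1}\sum_{f\in U\setminus\{e\}}a_f\,(v_f^TG_\pm v_e)^2,\qquad X=a_e+X_++X_- .$$
Then $X\le2\gamma/3$.

Let $b=\gamma\pm\sigma_e$ and $\theta=v_e^TG_\pm v_e\le\gamma/2$. By the Sherman–Morrison formula, $G_\pm$ changes by $G_\pm v_ev_e^TG_\pm$ times
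$$\frac{-b}{1+b\theta}=-b+\frac{b^2\theta}{1+b\theta}\le\mp\sigma_e-\frac\gamma3 .$$
So $\Psi$ increases by at most $\sigma_e(a_e/2-X_++X_-)-\gamma X/3$. In expectation, $e^\Psi$ is multiplied by at most $\cosh(X)\,e^{-\gamma X/3}\le e^{X^2/2-\gamma X/3}\le1$. ◀

**Lemma 12.** There is an absolute constant $k_0$ with the following property. Let $H$ be a union of $k\ge k_0$ disjoint spanning trees. Put $\varepsilon=k^{-1/22}$ and $k'=\lceil(\frac12-\varepsilon)k\rceil$. In polynomial time we can sample a union $H'\subseteq H$ of $k'$ disjoint spanning trees such that

- $H'(\delta(S))\le(\frac12+\varepsilon)H(\delta(S))$ for every outcome and every $S$;
- $\mathbb E\,e^{a(H')}\le e^{(1/2+\varepsilon)a(H)}$ whenever $0\le a\le1/k'$.

**Proof.** Choose a rational $\gamma\in[2k^{-1/21},3k^{-1/21}]$. Take $B$ and $z$ from Lemma 10, and let $k_B$ be the number of trees in $B$. Take $g$ from Proposition 3 and put $D=L_z+L_H$. For $e\in B$ define
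$$v_e=\tfrac12\big(D^{-1/2}\chi_e\ \oplus\ \sqrt{g_e}\,L_g^{-1/2}\chi_e\big).$$
Then $\sum v_ev_e^T\preceq I/2$ and $\|v_e\|^2\le\gamma^3/2$. Apply Lemma 11 to sufficiently accurate rational approximations of these vectors. The resulting $J$ has error at most $3\gamma$ for the exact vectors. The two diagonal blocks give
$$L_J\preceq\tfrac12L_B+12\gamma D,\qquad L_{g|J}\succeq(\tfrac12-12\gamma)L_g .$$

Since $\mathbf 1_S^TD\mathbf 1_S\le2H(\delta(S))$, the first inequality yields $J(\delta(S))\le(\frac12+24\gamma)H(\delta(S))$.

By the second, $J$ has a random spanning tree in which each edge has probability at most $\rho=(1+\gamma)/((\frac12-12\gamma)k_B)$. Every partition $\mathcal P$ is therefore crossed by at least $(|\mathcal P|-1)/\rho$ edges of $J$.

For large $k$ we have $1/\rho\ge k'$, $24\gamma\le\varepsilon$, and $1/k'\le\gamma^2/3$. Choose $H'\subseteq J$ by Proposition 1. Its moment bound follows from Lemma 11. ◀

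**Lemma 13.** There is an absolute constant $\alpha$ such that, for every 1-connected $y$, a spanning tree that is $\alpha$-TAC for $y$ can be sampled in polynomial time.

**Proof.** Capping the weights at 1 keeps $y$ 1-connected. Let $k_1=\max\{n^2,k_0\}$, and take $\lfloor3k_1y_e\rfloor$ copies of each pair $e$. This multigraph is $2k_1$-connected, so it contains a union $H_1\le3k_1y$ of $k_1$ disjoint spanning trees.

Apply Lemma 12 repeatedly. This gives $H_1\supseteq\dots\supseteq H_L$ with deterministic parameters $k_i,\varepsilon_i$, where we stop as soon as $k_L<k_0$. Output any spanning tree of $H_L$.

For $k_0$ large, we have $\varepsilon_i\le1/4$ and $k_{i+1}\le k_i/2$ for all $i<L$. Hence $\sum_{i<L}\varepsilon_i=O(1)$, and for an absolute constant $\alpha_0$,
$$\pi_i:=\prod_{j=i}^{L-1}(\tfrac12+\varepsilon_j)\le\frac{k_L}{k_i}\prod_{j=i}^{L-1}\frac{1+2\varepsilon_j}{1-2\varepsilon_j}\le\frac{\alpha_0}{k_i}.$$
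The case $i=1$ proves (T) with $\alpha=3\alpha_0$.

For (C), use the moment bound of step $i$ with the weights $\pi_{i+1}a/\alpha\le1/k_{i+1}$. Backward induction gives $\mathbb E\,e^{a(H_L)/\alpha}\le e^{\pi_1a(H_1)/\alpha}\le e^{a(y)}$. ◀

## 7 Minimum Multidimensional Constrained Forest

We now combine clustering and rounding. The resulting procedure sees neither the metrics nor $f$.

**Theorem 14.** There is an absolute constant $C$ such that, given any weighting $x$, one can sample in polynomial time a forest $F$ in the complete graph on $V$ with the following properties.

1. Every outcome connects all pairs $u,v$ with $\lambda_x(u,v)\ge1$.
2. Every outcome satisfies $F(\delta(S))\le C\,x(\delta(S))$ for all $S$.
3. $(\mathbb E\,c(F)^q)^{1/q}\le C\log q\cdot c(x)$ for every metric $c$ and every $q\ge2$.

**Proof.** Run Algorithm 1 on $4x$. The weighting $3y$ is 1-connected on each cluster, and $c(3y)\le48c(x)$ for every metric, including cuts. Apply Lemma 13 to the clusters independently. The union $F$ of the trees is $\alpha$-TAC for $3y$. Theorem 8 and Lemma 7 give the three claims. ◀

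Edges outside the support of $x$ cannot be avoided. If $u$ and $v$ are joined by $k$ two-edge paths of weight $1/k$, any of these paths crosses a cut of weight $2/k$.

**Theorem 15.** MMCF has a randomized polynomial-time algorithm with expected ratio $O(\log q)$, where $q=\max\{2,\min\{p,\ln d\}\}$. The same holds for Steiner forest, $T$-join and perfect matching on complete graphs with $d$ metric costs.

**Proof.** Consider the relaxation with constraints $0\le x\le1$ and $x(\delta(S))\ge f(S)$ for all $S$. These can be separated in polynomial time [15]. Find a feasible $x$ minimizing $\|\ell(x)\|_p$ within a factor 2, and apply Theorem 14.

For feasibility, take a Gomory–Hu tree of $x$ and delete its edges of value below 1. The components are the classes of the relation $\lambda_x\ge1$. The complement of a class is a disjoint union of sets with cut weight below 1, and $f$ vanishes on these sets. By properness, $f$ vanishes on every union of classes. So any $S$ with $f(S)=1$ splits a class, and $F$ crosses it.

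Let $K=C\log q$. If $p\le q$, then
$$\mathbb E\|\ell(F)\|_p\le\Big(\sum_j\mathbb E\,c_j(F)^p\Big)^{1/p}\le K\|\ell(x)\|_p .$$
Otherwise $q\ge\ln d$. Coordinates with $c_j(x)=0$ have $c_j(F)=0$. Over the other coordinates,
$$\mathbb E\max_j\frac{c_j(F)}{c_j(x)}\le d^{1/q}K\le eK .$$
In both cases the ratio is $O(K)$. The three named problems reduce to MMCF as in Section 3. ◀

**Corollary 16.** If $n$ is even and $x(\delta(S))\ge1$ for all odd sets $S$, then the complete graph on $V$ has a perfect matching $M$ with $M(\delta(S))\le2C\,x(\delta(S))$ for every $S$.

**Proof.** By the feasibility argument above, all components of $F$ are even. Shortcut $F$ to $M$, and apply $c(M)\le2c(F)$ to cuts. ◀

## 8 Minimum Multidimensional Survivable Network

Here every pair of nodes has an integer requirement $r(u,v)$, the largest being $r_{\max}\ge1$. A solution is a multigraph $H$ on $V$ with $\lambda_H(u,v)\ge r(u,v)$ for all pairs. Any number of copies of an edge may be bought, and each copy is paid for in all $d$ metrics.

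**Theorem 17.** This problem has a randomized polynomial-time algorithm with ratio
$$O\big(\log q\cdot\log(1+\min\{r_{\max},\ln(nd)\})\big).$$

**Proof.** Find $x$ minimizing $\|\ell(x)\|_p$ within a factor 2, subject to $\lambda_x(u,v)\ge r(u,v)$ for all pairs. Let $L=\lceil C'\ln(nd)\rceil$ for a large constant $C'$.

For each $i\ge0$ with $2^i\le\min\{r_{\max},4L\}$, apply Theorem 14 to $x/2^i$ and buy $2^{i+1}$ copies of the forest. This meets all requirements up to $4L$. As in Theorem 15, each $i$ contributes expected norm $O(\log q)\|\ell(x)\|_p$.

For the larger requirements, run Algorithm 1 on $x/L$, and let $y$ be its output multiplied by $L$. Each cluster is $L/3$-connected, every remaining pair has $\lambda_y(u,v)\ge r(u,v)/2$, and $\ell(y)\le4\ell(x)$. Round the coordinates of $4y$ independently to adjacent integers, preserving their expectations.

By Karger's sampling theorem [19], when the minimum expected cut is a large multiple of $\ln n$, all cuts keep half of their expectation with high probability. So with probability at least $0.9$ this happens in every cluster, and the remaining requirements are met.

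By (1), each edge in a cluster has $c_j(e)\le3c_j(y)/L$. A Chernoff bound shows that its $j$th cost exceeds $8c_j(y)$ with probability at most $e^{-4L/9}$, where "its" refers to the rounded multigraph. A union bound covers all $j$. Feasibility and the cost bounds can be checked, so we repeat this rounding until both hold. ◀

## 9 An Inapproximability Result

We show that the ratio of Theorem 15 is nearly optimal.

**Theorem 18.** There is a constant $\eta>0$ such that the following hold for perfect matching and for Steiner forest on complete graphs with $d$ metric costs.

1. For every sufficiently large constant $p$, approximation within $\eta\log p/\log\log p$ is NP-hard.
2. For $p=\infty$, no randomized polynomial-time algorithm has ratio $\eta\log\log d/\log\log\log d$ for all large $d$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(m^{O(\log\log\log m)})$.

**Proof.** We use hypergraph label cover in the form of [8, Theorem 2.2], which derives from Feige's multi-prover system. Given $g\ge2$ and a 3-SAT formula with $m$ variables, one can construct in time $m^{O(\log g)}$:

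- a $g$-uniform hypergraph;
- a label set $[k]$ and a color set $\Sigma$, with $k,|\Sigma|\le g^{O(1)}$;
- a map $\pi_h^u:[k]\to\Sigma$ for each hyperedge $h$ and each $u\in h$.

If the formula is satisfiable, some labeling gives all vertices of each hyperedge the same color. Otherwise, under every labeling, at most a $1/(2g^2)$ fraction of the hyperedges have two vertices of equal color.

*Construction.* Take a $2k$-regular bipartite graph of girth at least $2g$ on $b=g^{O(g)}$ nodes. One exists by [12], passing to the bipartite double cover. Split its edges into 2-factors $F_1,\dots,F_k$. Our instance has one copy of this *gadget* for each hypergraph vertex. For Steiner forest we add a node $o$ and demand that every node be connected to it.

For a set $Y$ of gadget edges, give length $g$ to the edges of $Y$ and length 1 to the others. Let $c_Y$ be the resulting shortest-path metric, truncated at $g$.

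Each metric of our instance *activates* some gadgets, using a metric $c_Y$ on each. All nodes outside the active gadgets are at mutual distance 0, and all remaining distances are $g$. For each hyperedge $h=(u_1,\dots,u_g)$ we create two kinds of metrics.

- **Type I.** For each $i\in[g]$ and each $Y$ with $|Y\cap F_\sigma|\le b/g$ for all $\sigma$, activate only $u_i$, using $c_Y$.
- **Type II.** For each $\tau:\Sigma\to[g]$, activate every $u_i$, using $Y_i=\bigcup\{F_\sigma:\tau(\pi_h^{u_i}(\sigma))=i\}$. Divide all distances by $g$.

Every hyperedge gets the same number $M=2^{g^{O(g)}}$ of metrics.

*Satisfiable formulas.* In gadget $u$ use the factor $F_{\sigma(u)}$, where $\sigma$ is the good labeling. For a matching, take alternate edges of its cycles. For a tree, delete one edge from each of its at most $b/(2g)$ cycles and join each resulting path to $o$.

An inactive gadget costs nothing. An active one costs at most $3b/2+g|Y\cap F_{\sigma(u)}|$ before scaling. In a type II metric, the intersection is nonempty for exactly one gadget. So the cost is at most $5b/2$ in every metric.

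*Unsatisfiable formulas.* Fix a feasible solution, and let each gadget node $a$ pick an incident solution edge $aa'$. Each edge is picked at most twice.

If a gadget path with fewer than $g$ edges joins $a$ to $a'$, it is unique. In that case let $e(a)$ be its first edge. Otherwise let $e(a)$ be any gadget edge at $a$. Whenever the gadget is active and $e(a)\in Y$, the edge $aa'$ has length $g$ before scaling.

Call a label $\sigma$ *heavy* for a gadget if $e(a)\in F_\sigma$ for more than $b/g$ of its nodes. Each gadget has fewer than $g$ heavy labels. Labeling each vertex by a random heavy label, where one exists, shows that in at least half of the hyperedges the heavy labels of different vertices receive disjoint sets of colors. Fix such a hyperedge.

- Suppose that in one of its gadgets, at least $b/2$ nodes have $e(a)$ outside the heavy factors. These edges $e(a)$ form an admissible set $Y$ of type I. In that metric the solution costs at least $gb/4$.
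- Otherwise, choose $\tau$ sending the colors of the heavy labels of $u_i$ to $i$, for every $i$. In this type II metric the solution again costs at least $gb/4$.

So the cost is at least $gb/4$ in a $1/(2M)$ fraction of all metrics. For $p\ge\log_2(2M)$, the optimum is at least $d^{1/p}gb/8$. In the satisfiable case it is at most $d^{1/p}\cdot5b/2$. The gap is $g/20$.

For Claim 1, take the largest $g$ with $\log_2(2M)\le p$. This is a constant of order $\Omega(\log p/\log\log p)$.

For Claim 2, take $g=\Theta(\log\log m/\log\log\log m)$, with the constant so small that $b$ and $\log M$ are at most $\sqrt{\log m}$. The gadget can then be found by exhaustive search. The reduction takes time $m^{O(\log\log\log m)}$, and $\log\log d=O(\log\log m)$. ◀
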